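# An Osgood-type threshold for line searches in relaxed inertial algorithms with Bregman divergences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much continuity a descent line search requires in the two relaxed inertial algorithms of Jolaoso, Sunthrayuth, Cholamjiak and Cho. We keep their standing assumptions on the pseudomonotone mapping $A$ and the strongly convex kernel $f$. Let $\omega$ and $\chi$ be concave moduli of continuity of $A$ and $\nabla f$. A stepsize that does not increase the Bregman divergence to the solutions exists at every point of every such problem if and only if
$$\limsup_{t\downarrow0}\frac1{\chi(t)^2}\int_0^{\sqrt{t\chi(t)}}\frac{s\,ds}{\omega(s)^2}=\infty .$$
If this condition holds, an explicit search finds such a stepsize and both algorithms converge strongly. If it fails, there is a monotone counterexample in $\mathbb R^3$. Thus all kernels can be covered exactly when $\int_0^1s\,\omega(s)^{-2}ds=\infty$. Descent backtracking along a prescribed null sequence cannot cover all kernels for any modulus weaker than Lipschitz; in particular, the original convergence theorems are false as stated. Their conclusion is recovered, without descent, by truncating the backtracking. For nonincreasing anchoring weights $\alpha_n$, truncation at $\alpha_n^\kappa$, $\kappa>0$, always works exactly when $1/2\le\kappa<1$.

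**Keywords:** Bregman divergence; Variational inequality problem; Line search; Osgood condition; Strong convergence

**Mathematics Subject Classification:** 47H05, 47J25, 65K15.

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $A:H\to H$. The *variational inequality problem* (VIP) asks for $v\in C$ such that
$$\langle Av,x-v\rangle\ge0,\quad\forall x\in C.\tag{1.1}$$
We write $S$ for its solution set.

The extragradient method of Korpelevich [10] and its variants due to Censor, Gibali and Reich [1] and Tseng [16] solve (1.1) with a constant stepsize when $A$ is monotone and Lipschitz continuous. In Euclidean geometry, an Armijo search removes the Lipschitz assumption; see [5], and [15] for the history and recent developments.

Jolaoso, Sunthrayuth, Cholamjiak and Cho [9] combined the two variants with Halpern's iteration [6], relaxed inertia and a Bregman divergence $D_f$. They assert strong convergence when $A$ is only uniformly continuous and $\nabla f$ is only uniformly continuous on bounded sets. The purpose of their Armijo search is to make the extragradient step $u_n\mapsto z_n$ satisfy the *descent inequality*
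$$D_f(v,z_n)\le D_f(v,u_n),\quad\forall v\in S.\tag{1.2}$$
However, the proofs of [9, Lemmas 3.3 and 3.5] pass from $\|u-y\|/\lambda\to0$ to $\|\nabla f(u)-\nabla f(y)\|/\lambda\to0$, which uniform continuity does not justify.

The closest earlier result is due to Dang and Lan [4]. In finite dimensions, they analyze a Bregman extragradient line search for continuous mappings, under conditions on the prox-mapping that they verify when $\nabla f$ is Lipschitz continuous. For monotone Hölder mappings, mirror-prox methods [11, 14] need no such hypothesis, but the guarantees concern averaged iterates and do not require (1.2). The stagnation examples of Chen, Li and So [2] use kernels whose gradients blow up at a boundary, whereas the kernels of [9] are finite everywhere.

We ask how far *any* choice of stepsize can go when neither $A$ nor $\nabla f$ is Lipschitz continuous. Given moduli of continuity $\omega$ for $A$ and $\chi$ for $\nabla f$, the decisive condition is
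$$\limsup_{t\downarrow0}\frac{I\big(\sqrt{t\chi(t)}\big)}{\chi(t)^2}=\infty,\qquad\text{where }I(r)=\int_0^r\frac{s\,ds}{\omega(s)^2}\in[0,\infty].\tag{1.3}$$
Under the standing assumptions of [9], our contributions are the following.

(1) If (1.3) holds, a search that does not know $\omega$ or $\chi$ ensures (1.2) and strong convergence (Theorem 3.5). If (1.3) fails, there are a monotone problem in $\mathbb R^3$ and a point at which *every* positive stepsize violates (1.2) (Theorem 4.2).

(2) Consequently, descent is possible for all kernels exactly when $I(1)=\infty$. This includes the modulus $t\sqrt{\log(1/t)}$ and excludes $t\log(1/t)$. For Hölder exponents $\nu$ of $A$ and $\beta$ of $\nabla f$, the exact condition is $(1+\nu)(1+\beta)>2$ (Corollary 4.3).

(3) Our search tries a dense set of stepsizes. Backtracking along a prescribed sequence decreasing to zero cannot ensure (1.2) for all kernels under any non-Lipschitz modulus, whatever test it uses (Theorem 4.4). Even when all its searches terminate, the method of [9] can converge to a non-solution (Example 4.5).

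(4) If (1.2) is given up, truncated backtracking converges strongly with no condition on the moduli (Theorem 3.7). For nonincreasing anchoring weights, we determine exactly which of their powers are valid truncation levels (Corollary 4.7).

The lower bounds concern the steps of [9], which use one stepsize for both prediction and correction. They do not apply to separating-hyperplane methods such as [7, 8]. The integration in Lemma 3.4 follows Osgood's uniqueness argument [12]. The integral $I$ also occurs in the Watanabe–Yamada condition for stochastic differential equations [17].

## 2 Preliminaries

A *kernel* is a $\sigma$-strongly convex Legendre function $f:H\to\mathbb R$ that is bounded and uniformly Fréchet differentiable on bounded sets. Its gradient is bounded and uniformly continuous on bounded sets [13], and $\nabla f^*=(\nabla f)^{-1}$ is $1/\sigma$-Lipschitz continuous. On $\mathbb R^d$, every differentiable strongly convex function is a kernel.

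The Bregman divergence $D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$ satisfies $D_f(x,y)\ge\frac\sigma2\|x-y\|^2$ and
$$D_f(x,y)+D_f(y,u)-D_f(x,u)=\langle\nabla f(u)-\nabla f(y),x-y\rangle.\tag{2.1}$$
The Bregman projection $y=\Pi_C^f(u)$ minimizes $D_f(\cdot,u)$ over $C$. It is characterized by
$$\langle\nabla f(u)-\nabla f(y),x-y\rangle\le0,\quad\forall x\in C.\tag{2.2}$$
For fixed $x$, the function $V_x(p)=D_f(x,\nabla f^*(p))$ is convex, with gradient $\nabla f^*(p)-x$. Since $\|\nabla V_x\|\le\sqrt{2V_x/\sigma}$, we have
$$\Big|\sqrt{D_f(x,v)}-\sqrt{D_f(x,w)}\Big|\le\frac{\|\nabla f(v)-\nabla f(w)\|}{\sqrt{2\sigma}}.\tag{2.3}$$

**Definition 2.1.** A *modulus* is a concave increasing bijection of $[0,\infty)$. A mapping $T$ *has modulus* $\omega$ if, for each bounded set, there is $K$ such that $\|Tx-Ty\|\le K\omega(\|x-y\|)$ on that set.

Every mapping that is uniformly continuous on bounded sets has a modulus. Indeed, take a modulus $\omega_k$ on the ball of radius $k$ and use $\sum_k2^{-k}\omega_k/\omega_k(1)$.

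A mapping $A$ is *pseudomonotone* if $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$.

**Lemma 2.2** ([3]). *If $A$ is continuous and pseudomonotone, then $v\in C$ belongs to $S$ if and only if $\langle Ax,x-v\rangle\ge0$ for all $x\in C$. In particular, $S$ is closed and convex.*

## 3 Algorithms and their convergence

We use the assumptions of [9].

**Assumption A1.** $C\subset H$ is nonempty, closed and convex.

**Assumption A2.** $f$ is a kernel with strong convexity constant $\sigma$.

**Assumption A3.** $A:H\to H$ is pseudomonotone and uniformly continuous. If $w_j\rightharpoonup w$ and $\liminf\|Aw_j\|=0$, then $Aw=0$.

**Assumption A4.** $S\ne\emptyset$.

**Assumption A5.** $\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $0<\xi_n=o(\alpha_n)$.

The last part of A3 is automatic in finite dimensions. Define
$$Y(u,\lambda)=\Pi_C^f\nabla f^*(\nabla f(u)-\lambda Au)=\arg\min_{y\in C}\{\lambda\langle Au,y\rangle+D_f(y,u)\}.$$
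We state the algorithms of [9] with the stepsize rule left open and the stopping test omitted.

**Algorithms 1 and 2.**

**Step 0.** Choose $x_0,x_1\in H$, $\gamma>0$, $l\in(0,1)$ and $\mu\in(0,\sigma)$.

**Step 1.** Choose $\theta_n\in[0,1/2]$ with $\theta_n\|\nabla f(x_{n-1})-\nabla f(x_n)\|\le\xi_n$, and put
$$u_n=\nabla f^*\big((1-\theta_n)\nabla f(x_n)+\theta_n\nabla f(x_{n-1})\big).$$
Select $\lambda_n>0$ and put $y_n=Y(u_n,\lambda_n)$.

**Step 2.** Let $q_n=\nabla f(u_n)-\lambda_nAu_n-\nabla f(y_n)$ and $T_n=\{x:\langle q_n,x-y_n\rangle\le0\}$. Put
$$z_n=\begin{cases}\Pi^f_{T_n}\nabla f^*(\nabla f(u_n)-\lambda_nAy_n)&\text{(Algorithm 1)},\\ \nabla f^*\big(\nabla f(y_n)-\lambda_n(Ay_n-Au_n)\big)&\text{(Algorithm 2)}.\end{cases}$$

**Step 3.** Put $x_{n+1}=\nabla f^*\big(\alpha_n\nabla f(x_1)+(1-\alpha_n)\nabla f(z_n)\big)$ and return to Step 1.

With $u=u_n$ and $y=Y(u,\lambda)$, consider the tests
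$$\lambda\|Au-Ay\|\le\mu\|u-y\|,\tag{3.1}$$
$$\sigma\lambda^2\|Au-Ay\|^2\le2\mu^2D_f(y,u).\tag{3.2}$$
The first implies the second, which comes from the estimate in [4, Lemma 4.2]. We study three rules.

- **Rule A** (the Armijo rule of [9]). Take the first of $\gamma,\gamma l,\gamma l^2,\dots$ that satisfies (3.1).
- **Rule D** (dense search). Fix a dense sequence in $(0,\gamma]$, such as $\gamma,\frac\gamma2,\frac\gamma4,\frac{3\gamma}4,\frac\gamma8,\dots$. Take its first term that satisfies (3.2).
- **Rule T** (truncated search). Fix numbers $\varepsilon_n>0$. Take the first of $\gamma,\gamma l,\gamma l^2,\dots$ that satisfies (3.1) or is at most $\varepsilon_n$.

By strong convexity, $Y(u,\cdot)$ is Lipschitz continuous with constant $\|Au\|/\sigma$, and $Y$ is bounded on bounded sets. Comparing the minimizers for two values of $\lambda$ shows that $D_f(Y(u,\lambda),u)$ is nondecreasing in $\lambda$. Moreover, (2.2) gives
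$$\lambda_n\langle Au_n,y_n-x\rangle\le\|\nabla f(y_n)-\nabla f(u_n)\|\,\|y_n-x\|,\quad\forall x\in C.\tag{3.3}$$

Assumptions A1–A5 are in force for the rest of this section, and we write
$$r_n=\|u_n-y_n\|,\quad d_n=D_f(y_n,u_n),\quad e_n=\lambda_n\|Au_n-Ay_n\|,\quad\bar x=\Pi_S^f(x_1).$$
The first two lemmas adapt standard arguments; compare [4, 9].

**Lemma 3.1.** *For either algorithm, any $\lambda_n>0$ and any $x\in C$,*
$$D_f(x,z_n)\le D_f(x,u_n)-d_n+\frac{e_n^2}{2\sigma}-\lambda_n\langle Ay_n,y_n-x\rangle.\tag{3.4}$$
*Also $\|z_n-y_n\|\le e_n/\sigma$ and $D_f(y_n,z_n)\le e_n^2/\sigma$. In particular, (3.2) implies (1.2).*

*Proof.* Drop the index and put $q'=\nabla f(u)-\lambda Ay-\nabla f(z)$. Then
$$\langle q',x-z\rangle+\langle q,z-y\rangle\le0.$$
Indeed, in Algorithm 1 both terms are nonpositive, because $C\subset T_n$ and $z\in T_n$. In Algorithm 2 we have $q'=q$, and (2.2) applies. Using (2.1) twice, we obtain
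$$D_f(x,z)+D_f(z,y)+D_f(y,u)-D_f(x,u)\le e\|z-y\|-\lambda\langle Ay,y-x\rangle.$$
The inequality $e\|z-y\|\le e^2/(2\sigma)+D_f(z,y)$ gives (3.4). Taking $x=y$ gives $\sigma\|z-y\|^2\le D_f(y,z)+D_f(z,y)\le e\|z-y\|$, and hence the other two bounds. For $x\in S$, pseudomonotonicity gives $\langle Ay,y-x\rangle\ge0$, which proves the last assertion. □

**Lemma 3.2.** *If $w_j\rightharpoonup v\notin S$ and $\operatorname{dist}(w_j,C)\to0$, then there are $x\in C$ and $c>0$ such that $\langle Aw_j,w_j-x\rangle\ge c$ along a subsequence.*

*Proof.* We have $v\in C$, so $Av\ne0$, and A3 gives $\liminf\|Aw_j\|>0$. Suppose that the assertion fails. Then $\tau_j=\max\{0,\langle Aw_j,w_j-x\rangle\}\to0$ for each $x\in C$. The points $x'_j=x+\tau_jAw_j/\|Aw_j\|^2$ converge to $x$ and satisfy $\langle Aw_j,x'_j-w_j\rangle\ge0$. Hence $\langle Ax'_j,x'_j-w_j\rangle\ge0$, and in the limit $\langle Ax,x-v\rangle\ge0$. This contradicts Lemma 2.2. □

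**Lemma 3.3.** *Suppose that $\lambda_n\le\gamma$ and*
$$\sigma e_n^2\le2\mu^2d_n+o(\alpha_n).\tag{3.5}$$
*Then $\{x_n\},\{u_n\},\{y_n\},\{z_n\}$ are bounded. Moreover, $x_n\to\bar x$ if the following condition holds:*

**(W)** *Whenever $u_{n_j}\rightharpoonup v\notin S$, there are $m_j\ge n_j$ with $\sum_{k=n_j}^{m_j}\alpha_k\to0$ and $\limsup_jr_{m_j}>0$.*

*Proof.* Put $a_n=D_f(\bar x,x_n)$. By (3.4) and (3.5),
$$D_f(\bar x,z_n)\le D_f(\bar x,u_n)-(1-\mu^2/\sigma^2)d_n+o(\alpha_n).$$
Convexity of $V_{\bar x}$ now gives $a_{n+1}\le\alpha_n(a_1+o(1))+(1-\alpha_n)\max\{a_n,a_{n-1}\}$. Thus $\{a_n\}$ is bounded, and so are the four sequences.

The gradient inequality and convexity of $V_{\bar x}$ give
$$a_{n+1}\le(1-\alpha_n)D_f(\bar x,z_n)+\alpha_n\langle\nabla f(x_1)-\nabla f(\bar x),x_{n+1}-\bar x\rangle.$$
By (2.3), $D_f(\bar x,u_n)\le a_n+O(\xi_n)$. By Lemma 3.1, $\|x_{n+1}-u_n\|\le O(\sqrt{d_n})+o(1)$. We absorb the resulting term $O(\alpha_n\sqrt{d_n})$ by Young's inequality. For some $c>0$ and all large $n$, this yields
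$$a_{n+1}\le(1-\alpha_n)a_n-cr_n^2+\alpha_n(s_n+o(1)),\tag{3.6}$$
where $s_n=\langle\nabla f(x_1)-\nabla f(\bar x),u_n-\bar x\rangle$.

Fix $\epsilon>0$. We claim that there is $\delta>0$ such that every large $n$ with $s_n\ge\epsilon$ admits $m>n$ with
$$a_m\le a_n-\delta,\qquad\max_{n\le k\le m}a_k\le a_n+\epsilon.$$
Otherwise there are indices $n_j\to\infty$ at which this fails for $\delta=1/j$, and we may assume $u_{n_j}\rightharpoonup v$. Since $s_{n_j}\ge\epsilon$, (2.2) shows that $v\notin S$. Summing (3.6) over the intervals supplied by (W) gives a contradiction.

Starting from a large index, move from $n$ to $n+1$ if $s_n<\epsilon$, and to $m$ otherwise. In the first case, $a_{n+1}\le(1-\alpha_n)a_n+2\epsilon\alpha_n$. Both moves therefore preserve the bound $a_n\le3\epsilon$. Until this bound is reached, each move lowers $a_n$ by at least $\epsilon\alpha_n$ or $\delta$. Since $\sum\alpha_n=\infty$, the bound is reached. Thus $\limsup a_n\le4\epsilon$, and $\epsilon$ was arbitrary. □

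The next lemma is the source of condition (1.3). If all stepsizes are rejected, the value function of the projection subproblem satisfies a differential inequality.

**Lemma 3.4.** *Let $A$ and $\nabla f$ have moduli $\omega$ and $\chi$ satisfying (1.3). Let $\{w_j\}$ be bounded, with $\operatorname{dist}(w_j,C)\to0$ and $\langle Aw_j,w_j-x\rangle\ge c>0$ for some $x\in C$. Then some term of the sequence in Rule D satisfies (3.2) at $u=w_j$ for infinitely many $j$.*

*Proof.* Suppose that each term fails for all large $j$. Choose $v_j\in C$ with $\|v_j-w_j\|\to0$, and write $Y_j(\lambda)=Y(w_j,\lambda)$ for $0\le\lambda\le\gamma$. Let $K$ be a constant for both moduli on a ball containing $x$ and all these points. Define
$$\Phi_j(\lambda)=\max_{y\in C}\{\lambda\langle Aw_j,w_j-y\rangle-D_f(y,w_j)\}.\tag{3.7}$$
This function is convex, and
$$\Phi_j'(\lambda)=\langle Aw_j,w_j-Y_j(\lambda)\rangle,\qquad\lambda\Phi_j'(\lambda)-\Phi_j(\lambda)=D_f(Y_j(\lambda),w_j).$$
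The derivatives have a common Lipschitz constant. Since $D_f(Y_j(0),w_j)\le D_f(v_j,w_j)\to0$, both $\Phi_j(0)$ and $\Phi_j'(0)$ tend to zero. By the Arzelà–Ascoli theorem, we may assume that $\Phi_j\to\Phi$ in $C^1[0,\gamma]$. The limit is convex with $\Phi(0)=\Phi'(0)=0$, so $\rho=\sqrt{2\Phi/\sigma}$ is well defined and nondecreasing.

*An upper bound for $\rho$.* The objective in (3.7) is $\sigma$-strongly concave, and its value at $v_j$ tends to zero. Hence
$$\limsup_j\|Y_j(\lambda)-w_j\|\le\rho(\lambda).$$
Put $L=\sigma K^2/(2\mu^2)$. Passing to the limit in the failed tests gives
$$\lambda\Phi'(\lambda)-\Phi(\lambda)\le L\lambda^2\omega(\rho(\lambda))^2\tag{3.8}$$
on a dense set, and therefore on all of $(0,\gamma]$. Equivalently, $(\Phi/\lambda)'\le L\omega(\rho)^2$. Integrating and using the monotonicity of $\rho$, we get $\Phi\le L\lambda^2\omega(\rho)^2$. Substitution in (3.8) gives
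$$\sigma\rho\rho'=\Phi'\le2L\lambda\,\omega(\rho)^2\quad\text{wherever }\rho>0.$$
Divide by $\omega(\rho)^2$ and integrate from the last zero of $\rho$ to obtain
$$I(\rho(\lambda))\le L\lambda^2/\sigma,\quad0<\lambda\le\gamma.\tag{3.9}$$

*A lower bound for $\rho$.* Let $R>\sup_j\|x-v_j\|$ and $0<t<R$. Taking $y=v_j+(t/R)(x-v_j)$ in (3.7) and passing to the limit gives
$$\Phi(\lambda)\ge\lambda ct/R-Kt\chi(t).$$
Put $M=R(K+\sigma/2)/c$ and $\lambda=M\chi(t)$, which is at most $\gamma$ for small $t$. Then $\rho(\lambda)\ge\sqrt{t\chi(t)}$. By (3.9),
$$I\big(\sqrt{t\chi(t)}\big)\le LM^2\chi(t)^2/\sigma$$
for all small $t$. This contradicts (1.3). □

**Theorem 3.5.** *Suppose that A1–A5 hold and that $A$ and $\nabla f$ have moduli satisfying (1.3). Then Rule D terminates at every $u\in H$. With this rule, Algorithms 1 and 2 satisfy (1.2) and converge strongly to $\Pi_S^f(x_1)$.*

*Proof.* If $u\in S$, then $Y(u,\lambda)=u$ and the first trial is accepted. If $u\notin C$, the right side of (3.2) is bounded away from zero, so all small $\lambda$ are accepted. If $u\in C\setminus S$, apply Lemma 3.4 with $w_j=u$. Thus the search terminates. Inequality (1.2) follows from Lemma 3.1, and (3.5) holds by construction.

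We verify (W) with $m_j=n_j$. Suppose that $u_{n_j}\rightharpoonup v\notin S$ and $r_{n_j}\to0$. By Lemmas 3.2 and 3.4, along a subsequence we have $\langle Au_{n_j},u_{n_j}-x\rangle\ge c>0$, and $\lambda_{n_j}$ lies in a fixed finite initial part of the trial sequence. The left side of (3.3) then has a positive lower limit, while its right side tends to zero. This contradiction proves (W), and Lemma 3.3 applies. □

**Remark 3.6.** If $A$ is Lipschitz continuous on bounded sets, Rule A terminates and its stepsizes are bounded away from zero. The last paragraph then applies without Lemma 3.4. So the conclusions of [9, Theorems 3.7 and 3.10] hold in that case.

We next drop (1.2), which allows us to drop every condition on the moduli.

**Theorem 3.7.** *Suppose that A1–A5 hold, $\alpha_n=o(\varepsilon_n)$ and $\varepsilon_n^2=O(\alpha_n)$. Then Algorithms 1 and 2 with Rule T converge strongly to $\Pi_S^f(x_1)$.*

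*Proof.* Uniform continuity on $H$ gives a modulus $\Omega$ with $\|Au-Ay\|\le\Omega(\|u-y\|)$ for all $u,y$. If (3.1) fails, then $r=\|u-y\|$ satisfies $\mu r<\lambda\Omega(r)\le\lambda\Omega(1)(1+r)$. As $\lambda\to0$, this first gives $r=O(\lambda)$ and then
$$\|u-y\|=o(\lambda),\qquad\lambda\|Au-Ay\|=o(\lambda),\tag{3.10}$$
uniformly over all failed tests. Hence at each step either $e_n\le\mu r_n$ or $e_n=o(\varepsilon_n)$. So (3.5) holds and the iterates are bounded. Since $\lambda_n\ge\min\{\gamma,l\varepsilon_n\}$, we also have
$$\alpha_n+\xi_n=o(\lambda_n),\qquad\sum\lambda_n=\infty.\tag{3.11}$$

To verify (W), let $u_{n_j}\rightharpoonup v\notin S$. We may assume that $r_{n_j}\to0$ and, by Lemma 3.2, that $\langle Au_{n_j},u_{n_j}-x\rangle\ge c>0$ for some $x\in C$. Put
$$\Lambda=\frac2c\Big(1+\sup_nD_f(x,x_n)\Big).$$
Let $J_j$ be the shortest interval of indices starting at $n_j$ with $\sum_{k\in J_j}\lambda_k\ge\Lambda$. This sum is at most $\Lambda+\gamma$, so $\sum_{k\in J_j}\alpha_k\to0$. It remains to rule out $\max_{k\in J_j}r_k\to0$. Suppose that this holds. All estimates below are uniform in $k\in J_j$ as $j\to\infty$.

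We have $e_k=o(\lambda_k)$. Lemma 3.1, (2.3) and (3.11) give
$$\sqrt{D_f(y_k,u_{k+1})}\le e_k/\sqrt\sigma+O(\alpha_k+\xi_{k+1})=o(\lambda_k+\lambda_{k+1}).\tag{3.12}$$
Choose $\eta>0$, independent of $j$, such that $\langle Aw,w-x\rangle\ge c/2$ whenever $\|w-u_{n_j}\|\le2\eta$.

Let $k\in J_j$ satisfy $k>n_j$ and $\|u_k-u_{n_j}\|\le\eta$. By (3.3), $\lambda_k=o(1)$, so $\lambda'=\lambda_k/l$ was tried and rejected. By (3.10), the point $y'=Y(u_k,\lambda')$ satisfies $\|y'-u_k\|=o(\lambda_k)$. Compare the minimizer $y'$ with $y_{k-1}\in C$ and use (3.12):
$$d_k\le D_f(y',u_k)\le D_f(y_{k-1},u_k)+\lambda'\langle Au_k,y_{k-1}-y'\rangle=o\big((\lambda_{k-1}+\lambda_k)^2\big).$$
Together with (3.12), this gives
$$\|u_{k+1}-u_k\|=o(\lambda_{k-1}+\lambda_k+\lambda_{k+1}).$$
The displacement at $k=n_j$ is $o(1)$. If some index in $J_j$ had $\|u_k-u_{n_j}\|>\eta$, summing up to the first such index would give $\eta\le o(1)$. So there is no such index for large $j$.

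Consequently, $\langle Ay_k,y_k-x\rangle\ge c/2$ throughout $J_j$. By (3.4), (2.3) and (3.11),
$$D_f(x,x_{k+1})\le D_f(x,x_k)-(c/2-o(1))\lambda_k.$$
Summing over $J_j$ contradicts the choice of $\Lambda$. Thus (W) holds, and Lemma 3.3 applies. □

## 4 Lower bounds and examples

In this section $C=H$, so the two algorithms coincide:
$$\nabla f(y)=\nabla f(u)-\lambda Au,\qquad\nabla f(z)=\nabla f(u)-\lambda Ay.\tag{4.1}$$
Multiplying $f$ and $A$ by the same positive constant leaves (4.1) unchanged, so the value of $\sigma$ in an example is immaterial.

Our main construction uses the squared distance to a planar convex set. Let $h:\mathbb R\to[0,\infty)$ be convex, zero on $(-\infty,0]$ and positive on $(0,\infty)$. Put
$$E=\{(s,t)\in\mathbb R^2:t\le-h(s)\}.$$
For $\lambda>0$, let $(s,-h(s))$ be the metric projection of $(\lambda,0)$ onto $E$. Write $a(\lambda)=\lambda-s$ and $b(\lambda)=h(s)$. The normal cone condition gives
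$$0<s<\lambda,\qquad a(\lambda)\in b(\lambda)\,\partial h(s).\tag{4.2}$$
In particular, $s$ and $b$ are nondecreasing in $\lambda$.

Let $\psi$ be an odd, increasing, 1-Lipschitz bijection of $\mathbb R$, and let $K>0$. On $\mathbb R^3$, define
$$F(p)=\tfrac12\operatorname{dist}((p_1,p_2),E)^2+\int_0^{p_1}\psi(t)\,dt+\tfrac12(p_2^2+p_3^2),\qquad f=F^*,$$
$$Av=\big(-v_3,\ K\operatorname{sgn}(v_2)\,\omega(|v_2|),\ v_1\big).$$
The function $F$ is strictly convex and supercoercive, and its gradient is 2-Lipschitz continuous. Hence $f$ is a kernel with $\sigma=1/2$. The mapping $A$ is monotone and uniformly continuous, it has modulus $\omega$, and $S=\{0\}$. Thus A1–A4 hold.

**Lemma 4.1.** *Let $u=(0,0,1)$ and $\lambda>0$. If*
$$a(\lambda)+\psi(\lambda)\le\tfrac12K^2\lambda\,\omega(b(\lambda))^2,\tag{4.3}$$
*then the step (4.1) satisfies $D_f(0,z)>D_f(0,u)$.*

*Proof.* Write $a,b,\psi$ for the values at $\lambda$. We have $\nabla f(u)=(0,0,1)$ and $Au=(-1,0,0)$. Therefore
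$$y=\nabla F(\lambda,0,1)=(a+\psi,b,1),\qquad\nabla f(z)=\big(\lambda,-\lambda K\omega(b),1-\lambda(a+\psi)\big).$$
Since $f(0)=-\min F=0$, we have $D_f(0,v)=F(\nabla f(v))$ for all $v$. It follows that
$$D_f(0,z)-D_f(0,u)>\tfrac12\lambda^2K^2\omega(b)^2-\lambda(a+\psi)\ge0.\qquad\square$$

**Theorem 4.2.** *Let $\omega,\chi$ be moduli for which (1.3) fails. There are a kernel $f$ and a monotone mapping $A$ on $C=\mathbb R^3$ such that A1–A4 hold, $S=\{0\}$, $A$ has modulus $\omega$, $\nabla f$ has modulus $\chi$, and the step from $u=(0,0,1)$ satisfies*
$$D_f(0,z)>D_f(0,u)\quad\text{for every }\lambda>0.$$

*Proof.* Since (1.3) fails, $G=\sqrt I$ is finite, and there are $M,t_0>0$ with
$$G\big(\sqrt{t\chi(t)}\big)\le M\chi(t),\quad0<t\le t_0.\tag{4.4}$$

*Choice of $h$.* The function $G$ is unbounded, because $\omega$ grows at most linearly. The two functions
$$\frac{G(r)^2}{r^2}=\int_0^1\frac{\tau\,d\tau}{\omega(r\tau)^2},\qquad\frac{G'(r)}r=\frac1{2\omega(r)^2G(r)}$$
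are nonincreasing. The first fact gives $G'(t)\le G(t)/t\le G(r)/r$ for $t\ge r$. The second gives $G'(t)\le2\int_{t/2}^tG'(v)\,dv/v$. Thus, for $0<\tau\le r$,
$$\sup_{t\ge\tau}G'(t)\le\frac{G(r)}r+2\int_{\tau/2}^r\frac{G'(v)}v\,dv.$$
Define $g(r)=\int_0^r\sup_{t\ge\tau}G'(t)\,d\tau$. Integrating the last inequality and using Fubini's theorem, we get
$$G\le g\le5G,\qquad g'\ge G'.$$
The function $g$ is a modulus and is continuously differentiable on $(0,\infty)$. Take $h=g^{-1}$ on $[0,\infty)$. In (4.2) we then have $s=g(b)$, so
$$a=\frac b{g'(b)}\le\frac b{G'(b)}=2G(b)\,\omega(b)^2\le2s\,\omega(b)^2\le2\lambda\,\omega(b)^2.\tag{4.5}$$
For $\lambda\le1$ we have $b\le h(1)$. With $M_1=5\big(1+2\omega(h(1))^2\big)$, this gives
$$\lambda=s+a\le M_1G(b).\tag{4.6}$$

*Choice of $\psi$.* Take $0<c\le\min\{\chi(t_0),1/(MM_1)\}$ so small that $\psi(\lambda)=\chi^{-1}(c\lambda)$ is 1-Lipschitz on $[0,1]$. Continue $\psi$ with slope 1 on $[1,\infty)$, and extend it as an odd function. It is convex on $[0,\infty)$.

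Let $\lambda\le1$, $t=\psi(\lambda)$ and $r=\sqrt{t\chi(t)}$. By (4.4) and (4.6), $G(r)\le Mc\lambda\le G(b)$, so $r\le b$. Also
$$\frac{t\chi(t)}{2\omega(r)^2}\le I(r)\le M^2\chi(t)^2.$$
Hence $\psi(\lambda)\le2M^2c\lambda\,\omega(b)^2$. For $\lambda\ge1$, we have $\psi(\lambda)\le\lambda\le\lambda\,\omega(b)^2/\omega(b(1))^2$. Together with (4.5), these bounds show that one sufficiently large $K$ satisfies (4.3) for all $\lambda>0$. Lemma 4.1 gives the asserted inequality.

*The modulus of $\nabla f$.* On any interval of length $\ell$, both $\psi$ and the identity increase by at least $\psi(\ell/2)$. Given $p\ne p'$, some coordinate of $p-p'$ has absolute value at least $\|p-p'\|/2$. Every summand of $F$ is convex, so
$$\langle\nabla F(p)-\nabla F(p'),p-p'\rangle\ge\tfrac12\|p-p'\|\,\psi(\|p-p'\|/4).$$
Thus $\|\nabla f(v)-\nabla f(v')\|\le4\psi^{-1}(2\|v-v'\|)$. Since $\psi^{-1}=\chi/c$ near zero, $\nabla f$ has modulus $\chi$. □

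If $x_0=x_1=u$ in this example, then $u_1=u$. Hence no rule that guarantees (1.2) can complete the first iteration, even if it knows the solution.

We say that $(\omega,\chi)$ *admits descent* if, for every problem satisfying A1–A4 with these moduli and every $u_n\in H$, some $\lambda_n>0$ satisfies (1.2).

**Corollary 4.3.** *For either algorithm, the following statements hold.*

1. *A pair $(\omega,\chi)$ admits descent if and only if (1.3) holds.*
2. *A modulus $\omega$ admits descent with every $\chi$, that is, with every kernel, if and only if $\int_0^1s\,\omega(s)^{-2}ds=\infty$.*
3. *For $\nu,\beta\in(0,1]$, the pair $(t^\nu,t^\beta)$ admits descent if and only if $(1+\nu)(1+\beta)>2$.*

*Proof.* Part 1 combines Theorems 3.5 and 4.2. If $I(1)=\infty$, then (1.3) holds for every $\chi$. Otherwise, choose a modulus with $\chi(t)^2\ge I(\sqrt t)$ on $[0,1]$. The quotient in (1.3) is then at most 1 for small $t$, which proves part 2. In part 3, the case $\nu=1$ follows from part 2. For $\nu<1$, the quotient is a constant multiple of $t^{2-(1+\nu)(1+\beta)}$. □

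The next result shows that the dense search in Theorem 3.5 cannot be replaced by ordinary backtracking.

**Theorem 4.4.** *Let $\omega$ be a modulus with $\omega(t)/t\to\infty$ as $t\downarrow0$, and let $\gamma_0>\gamma_1>\cdots$ tend to zero. There are a kernel and a monotone mapping with modulus $\omega$ on $C=\mathbb R^3$, satisfying A1–A4, for which every stepsize $\gamma_m$ violates (1.2) at $u=(0,0,1)$.*

*Proof.* Put $\Delta_m=\gamma_m-\gamma_{m+1}$. Choose a decreasing positive sequence $\{\eta_m\}$ such that $\eta_m^2\gamma_m\le\Delta_m/2$ and
$$2t^2/\Delta_m\le\gamma_m\omega(t)^2\quad\text{for }0<t\le\eta_m\gamma_m.$$
Let $h$ have slope $\eta_m$ on $(\gamma_{m+1},\gamma_m)$ and slope $\eta_0$ beyond $\gamma_0$. This function is convex.

At $\lambda=\gamma_m$, (4.2) gives $b\le\eta_m\gamma_m$ and $a\le\eta_mb\le\Delta_m/2$. Hence $s\ge\gamma_{m+1}+\Delta_m/2$, and so $b\ge\eta_m\Delta_m/2$. Therefore
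$$a\le\eta_mb\le2b^2/\Delta_m\le\gamma_m\omega(b)^2.$$
For $\lambda\ge0$, take $\psi(\lambda)=\int_0^\lambda\min\{1,\omega(b(\tau))^2\}\,d\tau$. Since $b$ is nondecreasing, $\psi(\lambda)\le\lambda\omega(b(\lambda))^2$. Thus (4.3) holds at every $\gamma_m$ with $K=2$. □

Taking $\gamma_m=\gamma l^m$ disproves [9, Lemma 3.3]. The following example shows that assuming termination would not repair [9, Theorems 3.7 and 3.10].

**Example 4.5.** On $\mathbb R$, let
$$f(x)=\tfrac12x^2+\tfrac23|x|^{3/2},\qquad Ax=f'(x)-1.$$
Then $\sigma=1$, $A$ is strongly monotone, and A1–A4 hold with $S=\{(3-\sqrt5)/2\}$. Both $A$ and $f'$ have modulus $\sqrt t$, so Rule D converges. *With Rule A, all admissible parameters and all $x_0,x_1<0$ give $x_n\to0$, although $A0=-1$.*

Let $u<0$ and $w=f'(u)$. The search terminates, because $A$ is Lipschitz continuous near $u$. By (4.1),
$$f'(y)=w+\lambda(1-w),\qquad f'(z)=(1-\lambda+\lambda^2)w+\lambda(1-\lambda).\tag{4.7}$$
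Suppose that $y\ge0$, and put $r=y-u$. Then $Ay-Au=\lambda(1-w)\ge r+\sqrt r$ and $1-w\le1+r+\sqrt r$. Hence
$$\lambda|Ay-Au|\ge\frac{(r+\sqrt r)^2}{1+r+\sqrt r}>r,$$
and (3.1) fails. Every accepted step therefore has $u<z\le y<0$, so all iterates are negative.

The numbers $p_n=f'(x_n)$ are bounded below by $\min\{p_0,p_1\}$. Since $Ay_n\le-1$, they satisfy $p_{n+1}\ge p_n+\lambda_n-o(1)$. For each $\epsilon>0$, the stepsizes at large indices with $p_n\le-\epsilon$ are bounded away from zero, because $A$ is Lipschitz continuous on compact subsets of $(-\infty,0)$. Thus $p_n$ rises by a fixed amount when it is below $-\epsilon$, and falls by at most $o(1)$ otherwise. Hence $p_n\to0$.

*Rule T also fails here if $\varepsilon_n\le M\alpha_n$ for some $M$.* Take $x_0=x_1$ with $p_1\le-M$. A step from $u_n<0$ either passes (3.1), in which case $z_n<0$, or has $f'(z_n)<\lambda_n\le M\alpha_n$ by (4.7). In both cases $p_{n+1}<0$, so the iterates stay away from $S$.

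The truncation level can also be too high, even for the Euclidean kernel.

**Example 4.6.** *Let $\{\alpha_n\}$ be nonincreasing and satisfy A5, and let $\theta_n=0$ and $\varepsilon_n=\alpha_n^\kappa$ with $0<\kappa<1/2$. Then Rule T can produce unbounded iterates under A1–A4.*

Fix $0<\nu<1-2\kappa$. Take $H=\mathbb R\times\mathbb C$ and $f=\frac12\|\cdot\|^2$. For $x=(s,w)\ne0$, put
$$Bx=\Big(\frac s{\|x\|}-1,\ \Big(i+\frac1{\|x\|}\Big)w\Big),\qquad Ax=\min\{1,\|x\|\}\,\|Bx\|^{\nu-1}Bx.$$
Set $B0=0$, and set $Ax=0$ wherever $Bx=0$. The mapping $B$ is monotone, being the sum of a skew mapping and a subgradient selection of $\|x\|-s$. Hence $A$ is pseudomonotone. It is continuous everywhere and Hölder continuous outside the unit ball, so it is uniformly continuous. Its solution set is $[0,\infty)\times\{0\}$.

Write $x_n=(s_n,w_n)$ and start at $s_1=48$, $w_1\ne0$. The first component of $A$ is nonpositive, so all iterates and trial points lie in $\{s\ge48\}$. There $|w|\le\|Bx\|\le2|w|$, and the second component of $Ax$ has the form
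$$\phi|w|^{\nu-1}(i+\eta)w,\qquad\tfrac12\le\phi\le1,\quad0<\eta\le\tfrac1{48}.$$

Let $w\ne0$, $w'$ and $w''$ be the second components of $u_n$, $y_n$ and $z_n$, and put $\tau=\lambda_n\phi|w|^{\nu-1}$. Then $w'=(1-\tau(i+\eta))w$, so $|w'|\ge(1+\tau)|w|/3$. Moreover, with $\eta'$ the value of $\eta$ at $y_n$, there is $\zeta>0$ such that
$$w''=(1-\zeta P)w,\qquad P=(i+\eta')(1-\tau(i+\eta)),\qquad\zeta|P|\ge\frac{\lambda_n|w'|^\nu}{2|w|}\ge\frac{\tau^{1+\nu}}6.$$
If $\tau\ge12$, then $|1-\zeta P|\ge\tau^{1+\nu}/12$. If $\tau\le12$, then $\operatorname{Im}P\ge1/2$ and $|P|\le14$, so $|1-\zeta P|\ge1/28$.

Put $\rho_n=\varepsilon_n^{1/(1-\nu)}\in[\alpha_n,1]$. Since $\lambda_n\ge\min\{\gamma,l\}\varepsilon_n$, both cases give
$$|w_{n+1}|\ge(1-\alpha_1)|w''|-\alpha_n|w_1|\ge c\rho_n^{1-\nu^2}|w_n|^{\nu^2}-\rho_n|w_1|,$$
where $c>0$ is independent of $n$ and $w_1$. Choose $w_1$ so small that $c|w_1|^{\nu^2}\ge2|w_1|$. By induction, $|w_n|\ge|w_1|\rho_n$ for all $n$.

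Suppose that $\{x_n\}$ is bounded. Then $\{y_n\}$ is bounded, and the identity $1-s/\|x\|=|w|^2/(\|x\|(\|x\|+s))$ shows that the first component of $-Ay_n$ is at least a positive constant times $\rho_n^{1+\nu}$. Hence, for some $c'>0$ and all large $n$,
$$s_{n+1}-s_n\ge c'\alpha_n^{2\kappa/(1-\nu)}-O(\alpha_n)\ge\alpha_n.$$
Since $\sum\alpha_n=\infty$, this contradicts boundedness.

Theorem 3.7 and Examples 4.5 and 4.6 together give the following.

**Corollary 4.7.** *Let A5 hold with $\{\alpha_n\}$ nonincreasing, and let $\varepsilon_n=\alpha_n^\kappa$ with $\kappa>0$. Algorithms 1 and 2 with Rule T converge to a solution for all problems satisfying A1–A4, all starting points and all admissible parameters if and only if $1/2\le\kappa<1$.*

## 5 Conclusions

Under Assumptions A1–A5, three levels of continuity govern the algorithms of [9] when the kernel is arbitrary:

(1) Descent by prescribed backtracking covers exactly the Lipschitz moduli.

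(2) Descent with a free choice of stepsize covers exactly the moduli with $\int_0^1s\,\omega(s)^{-2}ds=\infty$.

(3) Without descent, truncating the Armijo search at $\sqrt{\alpha_n}$ covers every modulus.

When a modulus of $\nabla f$ is also prescribed, the exact condition for descent is (1.3). Rule D shows that this threshold is attained, but we have proved no bound on its number of trials. Rule T needs $O(1+\log(1/\alpha_n))$ trials at iteration $n$ when $\varepsilon_n=\sqrt{\alpha_n}$.
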